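# A Sharp Threshold for Imitation Learning from Observation Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning from observations alone (ILFO) when the expert belongs to a small policy class but no small Bellman-complete class of discriminators is available. The learner runs $N$ episodes and receives $n$ independent *snapshots* of the expert's observation at each time step. This is all the information that Forward Adversarial Imitation Learning (FAIL; Sun et al., 2019) requires. With $S$ observations per step and a constant horizon, about $S^{2/3}$ samples suffice. We prove that a horizon polylogarithmic in $S$ raises the requirement to $S/\mathrm{polylog}\,S$, even when the expert plays a fixed string of bits. With fewer snapshots than this, imitation needs as many episodes as reinforcement learning with no expert, up to logarithmic factors. We also give an algorithm that needs only $\tilde O(\sqrt S)$ episodes once $n\ge S\,\mathrm{polylog}\,S$, which is optimal. The exponent of the episode complexity therefore jumps from $1$ to $1/2$ at $n\approx S$.

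## 1. Introduction

When an expert's actions are visible, the sample complexity of imitation is governed by the policy class, however many states there are (Foster et al., 2024). Without actions, a standard strategy is to match the expert's distribution of observations at each time step. Sun et al. (2019) made this strategy provably efficient. Their algorithm FAIL has sample complexity linear in $\log|\Pi|+\log|\mathcal F|$, where $\Pi$ contains the expert and the discriminator class $\mathcal F$ is closed under the expert's Bellman operator.

The class of all bounded functions is always closed, but its log-size is effectively $S$, the number of observations. Theorem 3.2 of Sun et al. shows that empirical total variation is uninformative on very small samples. Its birthday argument stops at $\sqrt S$ and concerns a single statistic. This leaves room for improvement. Some policy in $\Pi$ matches the expert exactly, and equality of two distributions can be tested with about $S^{2/3}$ samples. One might hope to replace each min-max game of FAIL by such a test.

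We show that no algorithm can realize this hope, and we locate the point at which snapshots start to help. Up to logarithmic factors, for constant accuracy and a known cost, the worst-case complexities are:

| Setting | Expert samples per step | Episodes |
|---|---|---|
| Polylogarithmic horizon | $n\le S/\mathrm{polylog}\,S$ | $\Theta(S)$ |
| Polylogarithmic horizon | $n\ge S\,\mathrm{polylog}\,S$ | $\Theta(\sqrt S)$ |
| Constant horizon, or interactive expert | $O(S^{2/3})$ | $O(S^{2/3})$ |

The first row is our main result (Theorem 3.3). Its cause is a form of compounding error. Suppose a little of the expert's probability mass lies in a state that the learner cannot reach. The environment can scatter this mass so as to hide the route taken by a much larger mass, which then also ends up out of reach. A logarithmic number of repetitions turns a mass too small to be sampled into almost all of the mass.

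The lower bound concerns snapshots. It does not cover learners that link consecutive frames of one demonstration.

## 2. Preliminaries

An episodic MDP has observation spaces $\mathcal X_1,\dots,\mathcal X_H$ of size at most $S$, a set $\mathcal A$ of $K$ actions, an initial distribution $\rho$, unknown transitions $P$, and a terminal cost $c:\mathcal X_H\to[0,1]$. We write $J(\pi)$ for the expected cost of $\pi$, and $\mu^\star_h$ for the law of $x_h$ under the expert $\pi^\star$.

The learner receives $n$ draws from each $\mu_h^\star$, all independent. It then runs $N$ episodes from $\rho$ with adaptively chosen actions, and outputs a policy $\hat\pi$. In our lower bounds the learner knows $c$ and may output any history-dependent policy. Our algorithms do not use $c$.

**Notation.** For a measure $v$, $|v|$ is its total variation mass, and $vP^\pi$ is its image after one step of $\pi$. TV denotes total variation distance. Factors polylogarithmic in $S$ are hidden by $\tilde O$ and $\tilde\Theta$.

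**Assumption 2.1 (Policy Realizability).** The learner knows finite classes $\Pi_h$ with $\pi_h^\star\in\Pi_h$. We set $|\Pi|=\max_h|\Pi_h|$.

## 3. Lower Bound

We first build a maze that cannot be solved by exploration. We then hide the expert's position in it, and finally chain mazes together. Fix a large $N$ and set
$$M=N+1,\qquad k=\lceil3\log_2N\rceil,\qquad m=2k^2,$$
$$d=16(m+1)M,\qquad T=2k(m+1),\qquad \eta=\frac1{26kT^2}.$$
A quantity is *negligible* if it is at most $N\,\mathrm{poly}(k)\,2^{-k}$.

### 3.1 A Maze of Random Permutations

A maze has layers $0,\dots,m$, each with vertex set $[d]$. Draw independent uniform permutations $\sigma_{t,a}$ of $[d]$ for $t\in[m]$ and $a\in\{0,1\}$, and a uniform *key* $\theta\in\{0,1\}^m$. The *on-track* vertices are
$$A_0=[d/2],\qquad A_t=\sigma_{t,\theta_t}(A_{t-1}).$$
A *run* starts at a uniform $y_0\in A_0$, moves by $y_t=\sigma_{t,a_t}(y_{t-1})$, and *passes* if $y_m\in A_m$. Playing the key always passes. In a *null* maze, $A_m$ is replaced by an independent uniform subset of size $d/2$.

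**Lemma 3.1 (Exploration Does Not Find the Key).** Consider an adaptive strategy that makes at most $M$ runs, seeing the vertices it visits and whether each run passes.

1. Its transcripts in a maze and in a null maze have negligible TV distance.
2. In a null maze, except with negligible probability, no vertex is visited more than $k$ times.
3. In a null maze, each run passes with probability at most $2/3$, conditionally on the past.

The proof is in Appendix A.

### 3.2 Hiding the Expert in One Layer

Snapshots of the expert's vertex would reveal the key one bit at a time. We therefore replace each vertex by a *cell*: a finite set of observations, or points, with weights $\alpha(x)>0$ and $\beta(x)\ge0$.

A visitor to the vertex sees a draw from $q=\alpha/|\alpha|$, while the expert's marginal will be proportional to $\beta$. For $\beta$ to be a feasible marginal, it must dominate the expert's incoming flow, which is a multiple of $q$. A cell is *regular at level $b$* if it has at most $2R$ points and
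$$|\alpha|\ge8k,\qquad \beta\ge(b-\eta)q\ \text{ pointwise},\qquad|\beta|\le b+\eta.\tag{1}$$
Here $R=O(k^{22})$ is fixed in Appendix B.

To model sampling, give each point independent counts $I_\alpha\sim\mathrm{Poi}(\alpha(x))$ and $I_\beta\sim\mathrm{Poi}(\beta(x))$. Let $F_{ij}$ be the number of points with $(I_\alpha,I_\beta)=(i,j)$. The *seen profile* of the cell is $(F_{ij})_{i\ge1,j\ge0}$, and its *unseen profile* is $(F_{0j})_{j\ge1}$.

**Lemma 3.2 (A Small Mass Hides a Large One).** For any $b_0,b_1\in[0,2]$ there are two distributions over cells, of types $0$ and $1$, such that:

1. A cell of type $z$ is regular at level $b_z$ with probability $1-O(2^{-k})$.
2. For each type, the seen and unseen profiles are independent.
3. The seen profiles of the two types have TV distance at most $2^{-k}$.

The proof is in Appendix B. At the price of about $\eta$ extra mass, a cell full of expert mass looks the same to its visitors as a nearly empty one.

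### 3.3 Amplification over the Horizon

The extra mass comes from a special state, the *hub*, which the learner never reaches. In each stage, hub mass $w/k$ hides the passage of mass $w$ through $2k$ mazes. The mass that passes them all fills the hub for the next stage.

**Theorem 3.3 (Near-Linear Lower Bound).** For every sufficiently large $N$ there is a distribution over MDPs with
$$K=2,\qquad S=O(N\log^{24}N),\qquad H=O(\log^4N),$$
and a fixed cost, such that the following holds. Assumption 2.1 is satisfied with $\Pi_h=\{\text{always }0,\ \text{always }1\}$, and $J(\pi^\star)\le1/\log_2N$. Every learner with at most $N$ snapshots per step and at most $N$ episodes has
$$\mathbb E\,J(\hat\pi)\ge1-1/N.$$

The proof is in Appendix C. A single demonstration with actions would reveal this expert completely.

FAIL with all bounded discriminators uses $\tilde O(S)$ samples on these instances. Its dependence on $S$ is therefore optimal up to logarithms among all learners that use snapshots.

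## 4. An Algorithm Above the Threshold

With slightly more than $S$ snapshots, the learner can estimate $\mu_h^\star(x)$ to small relative error, except at rare observations. It can then match distributions in $\chi^2$ distance. This distance does not increase under the expert's dynamics, and it can be estimated from collisions. Rare observations would ruin the estimate, so we discard an episode from the first time it meets one.

**Algorithm 1: $\chi^2$-FAIL$(\gamma,B,r)$**

1. Let $\hat\mu_h$ be the empirical law of the snapshots at step $h$, and let $G_h=\{x:\hat\mu_h(x)\ge\gamma/S\}$.
2. For $h=1,\dots,H-1$:
   - Collect $r$ pairs of batches, each of $B$ episodes. Each episode follows $\pi_1,\dots,\pi_{h-1}$ and then takes a uniform action.
   - For each $\pi\in\Pi_h$ and each batch, set
     $$\hat v(x)=\frac1B\sum_{i=1}^BK\pi(a_h^i|x_h^i)\,\mathbf 1\{x_2^i\in G_2,\dots,x_{h+1}^i\in G_{h+1}\}\,\mathbf 1\{x_{h+1}^i=x\}.$$
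   - For each pair $(\hat v,\hat v')$, compute
     $$\hat\chi=\sum_{x\in G_{h+1}}\frac{\hat v(x)\hat v'(x)}{\hat\mu_{h+1}(x)}-2|\hat v|+1.$$
   - Let $\pi_h\in\Pi_h$ minimize the median of its $r$ values of $\hat\chi$.

**Theorem 4.1 (Sample Complexity of $\chi^2$-FAIL).** Under Assumption 2.1, for $\epsilon,\delta\in(0,1/2]$ and suitable $\gamma,B,r$, Algorithm 1 uses
$$n=O\Big(\frac{SH^3}{\epsilon^6}\log\frac{SH}\delta\Big),\qquad N=O\Big(\frac{K\sqrt S\,H^{7/2}}{\epsilon^5}\log\frac{H|\Pi|}\delta\Big).$$
With probability at least $1-\delta$, its output satisfies $J(\hat\pi)-J(\pi^\star)\le\epsilon$ for every terminal cost.

The proof is in Appendix D. The guarantee is statistical, since the algorithm enumerates $\Pi_h$.

## 5. The Worst-Case Gap Between ILFO and RL

Further snapshots cannot reduce the number of episodes below about $\sqrt S$. This follows from a standard birthday argument, given in Appendix E.

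**Proposition 5.1 (Exact Marginals).** Let $S$ be even and $\ell=\lceil\log_2S\rceil$. There is a distribution over MDPs with $K=|\Pi|=2$ and $H=\ell+1$ on which every learner with $N+1\le\sqrt{S/(8\ell)}$ has $\mathbb EJ(\hat\pi)-J(\pi^\star)\ge1/4$, even if it knows every $\mu_h^\star$.

When the cost is known, reinforcement learning (RL) with no expert attains expected suboptimality $\epsilon$ in $\tilde O(SK\,\mathrm{poly}(H)/\epsilon^2)$ episodes (Jin et al., 2018). Combining this with Theorems 3.3 and 4.1 and Proposition 5.1 gives the threshold.

**Corollary 5.2 (Sharp Threshold).** Consider instances with $K=2$, a known cost, $H\le\log^5S$ and $|\Pi|\le S$. Let $N^\star(n)$ be the least number of episodes with which some learner, given $n$ snapshots per step, always has expected suboptimality at most $1/8$. For an absolute constant $C$,
$$N^\star(n)=\begin{cases}\tilde\Theta(S)&\text{if }0\le n\le S/\log^CS,\\ \tilde\Theta(\sqrt S)&\text{if }n\ge S\log^CS.\end{cases}$$

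Sun et al. exhibit an MDP on which one demonstration gives an exponential saving over RL. In the worst case, snapshots save at most logarithmic factors below the threshold, and they give a quadratic saving above it.

## 6. Case Study

### 6.1 Short Horizons and Interactive Experts

Theorem 3.3 needs both a growing horizon and a passive expert. An *interactive* expert, in the sense of Sun et al., takes over for one step on request and shows only the resulting observation.

**Proposition 6.1 (Sublinear Cases).** Under Assumption 2.1, an $\epsilon$-suboptimal policy can be found with probability $1-\delta$ using either:

1. $n=O(S^{2/3}H\epsilon^{-2}\log(|\Pi|/\delta))$ snapshots and $O(K^{H-1}n)$ episodes; or
2. $O(S^{2/3}KH^3\epsilon^{-2}\log(H|\Pi|/\delta))$ episodes with an interactive expert.

In particular, for $K=|\Pi|=2$, a near-linear lower bound requires $H=\Omega(\log S)$.

### 6.2 Realizable Value Functions

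Sun et al. also assume a class $\mathcal F_h$ that contains the expert's value function $V_h^\star$. Without Bellman completeness, this does not move the threshold.

**Corollary 6.2 (Policy and Value Realizability).** For every sufficiently large $N$ there is a distribution over MDPs with $K=|\Pi|=2$, $S=O(N\log^{24}N)$ and $H=O(\log^5N)$ such that:

- the expert is optimal and $J(\pi^\star)=0$;
- $V_h^\star$ lies in a known symmetric class of size at most $2S+1$;
- every learner with $N$ snapshots per step and $N$ episodes has $\mathbb EJ(\hat\pi)\ge1-O(1/\log N)$.

Both results are proved in Appendix F.

## 7. Discussion on Related Work

The closest results are Theorem 3.2 of Sun et al. (2019) and the work of Song et al. (2024), who study per-step observation data. The hard examples of Song et al. use marginals that no policy in the class generates. Ours are generated exactly by a policy in the class. Other ILFO lower bounds concern the number of actions (Kidambi et al., 2021) or a feature dimension (Moulin et al., 2025). The offline lower bound of Viano et al. (2026) needs a large class of experts.

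Locks hidden behind rich observations appear in Sekhari et al. (2021) and Krishnamurthy et al. (2025), and Proposition 5.1 follows that pattern. Arguments that wait for a repeated observation stop at $\sqrt S$. In Theorem 3.3 the learner sees nearly linearly many repeats.

Our tools have precedents outside RL. Lemma 3.2 uses Poissonization and moment matching, as in Valiant and Valiant (2011) and Wu and Yang (2016). Canonne et al. (2022) showed that a small tolerated discrepancy can make distribution testing much harder, which is the idea behind one stage of our construction. Here no tolerance is assumed, and the MDP creates it over time. Lemma 3.1 adapts transcript-comparison and mixing arguments for cascades of random permutations (Patarin, 2008; Lampe et al., 2012). Algorithm 1 combines the forward training of FAIL with a $\chi^2$ statistic in the style of Acharya et al. (2015).

## 8. Conclusion and Future Work

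With only a realizable policy class, matching observation distributions over a polylogarithmic horizon is as hard as tabular RL until the snapshots are numerous enough to learn those distributions. Beyond that point, about $\sqrt S$ episodes are necessary and sufficient. We have not optimized the logarithmic factors. It remains open whether whole expert trajectories allow $S^{1-\Omega(1)}\mathrm{poly}(H)$ samples in total.

## References

- Acharya, Daskalakis, Kamath. Optimal testing for properties of distributions. NeurIPS 2015.
- Canonne, Jain, Kamath, Li. The price of tolerance in distribution testing. COLT 2022.
- Chan, Diakonikolas, Valiant, Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA 2014.
- Foster, Block, Misra. Is behavior cloning all you need? NeurIPS 2024.
- Jin, Allen-Zhu, Bubeck, Jordan. Is Q-learning provably efficient? NeurIPS 2018.
- Kidambi, Chang, Sun. MobILE: Model-based imitation learning from observation alone. NeurIPS 2021.
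- Krishnamurthy, Li, Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Lampe, Patarin, Seurin. An asymptotically tight security analysis of the iterated Even–Mansour cipher. ASIACRYPT 2012.
- Moulin, Neu, Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900, 2025.
- Patarin. The "coefficients H" technique. SAC 2008.
- Sekhari, Dann, Mohri, Mansour, Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS 2021.
- Song, Bagnell, Singh. Hybrid reinforcement learning from offline observation alone. ICML 2024.
- Sun, Vemula, Boots, Bagnell. Provably efficient imitation learning from observation alone. ICML 2019.
- Valiant, Valiant. Estimating the unseen. STOC 2011.
- Viano, Moulin, Huang, Cevher, Amortila, Foster. When does on-policy interaction help? arXiv:2607.29617, 2026.
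- Wu, Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

## A. Proof of Lemma 3.1

Fix the strategy's internal randomness. We begin in the null maze, where outcomes carry no information about the permutations.

**Hits.** A *draw* is the choice of a start vertex or the first traversal of an edge. Given the past, a draw is uniform on at least $d/2$ vertices. A *hit* is a draw that lands on a previously visited vertex.

A run contains a hit with probability at most $2(m+1)M/d=1/8$. A run with no hit ends at a new vertex, which passes with probability at most $(d/2)/(d-M)\le8/15$. The sum is below $2/3$, which proves part 3.

**Components.** Record each hit as a link, labelled by its layer, between the current run and the first run to visit that vertex. The possible links form a multigraph on $[M]$ of degree at most $D=(m+1)M$.

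Any $k$ specified links all occur with probability at most $(2/d)^k$, since each needs a separate draw to land on a vertex determined by the past. There are at most $M(4D)^k$ connected sets of $k$ links: encode such a set by a depth-first walk with $k$ forward and $k$ backward steps. So, except with probability $M(8D/d)^k=M2^{-k}$, every component has fewer than $k$ links and hence at most $k$ runs.

Every run through a vertex is connected to that vertex's first visitor. This is clear if the run arrives by a draw. If it arrives by an old edge, induction on the layer connects it to the run that first traversed the edge, and that run arrived by a draw. Part 2 follows.

**Explored paths.** Suppose a component has $r$ runs and $j<k$ hits. Let its runs cover $E$ maze edges and $V$ vertices, of which $V_m\le r$ lie in the last layer. Counting draws gives $r+E=V+j$. The number of vertices with both outgoing edges explored is therefore
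$$E-(V-V_m)=j-r+V_m<k.$$
Thus at most $2^k$ explored paths of a given length leave any vertex.

Divide the $m$ transitions into $k$ blocks of length $2k$. Call a pair (key, transcript) *good* if no explored path crosses an entire block using the key's actions. When all components have fewer than $k$ links, at most $M2^k$ explored paths cross each block. In the null maze the key is independent of the transcript. The pair is therefore bad with probability at most $M2^{-k}+kM2^k2^{-2k}$.

**Comparison with the real maze.** Fix a good pair. Its probabilities in the two mazes differ in one factor only: the probability of the recorded outcomes, given the key and the explored edges.

In the real maze, an end vertex passes exactly when its backward path along the key reaches $A_0$. Reveal these paths one distinct end vertex at a time. After $j<M$ paths, delete their vertices, leaving $d'=d-j$ in each layer. On the remaining vertices, the maps $\sigma_{t,\theta_t}$ are independent uniform bijections, each subject to at most $M$ explored edges.

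The next backward path is thus a Markov chain. It follows an explored key edge if there is one. Otherwise it jumps to a uniform vertex of the preceding layer whose key edge is unexplored. Each step preserves the uniform distribution, and a jump lands within TV distance $M/d'\le1/4$ of uniform.

By goodness, the chain jumps within each block, and the time of its first jump is determined by where it enters the block. Every row of a block's kernel is therefore within $1/4$ of uniform, so each block contracts TV distance by a factor of $1/2$. After $k$ blocks, the path's origin is within $2^{-k}$ of uniform on the remaining vertices.

An exactly uniform origin would give each outcome its conditional probability in the null maze, which is at least $1/3$. The real probability of a good pair is thus at least $(1-3\cdot2^{-k})^M$ times its null probability. Summing over good pairs bounds the TV distance by $(k+4)M2^{-k}$. ∎

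## B. Proof of Lemma 3.2

Set $s=\eta/(4k)$, $\tau=16k$ and $R=\lceil1024k^6/s^2\rceil$. In the $(\alpha,\beta)$ plane, define
$$Q_0=[0,s/k]\times[0,s],\qquad Q=\Big[\frac s{4k^3},\frac sk\Big]\times\Big[\frac s{4k^2},s\Big],\qquad p_z=\Big(\frac\tau R,\frac{b_z}R\Big)\in Q_0.$$

**Matching moments.** Markov's polynomial inequality states that $\max|g'|\le(2k^2/l)\max|g|$ on an interval of length $l$, for $g$ of degree at most $k$. Removing the first $1/(4k^2)$ fraction of the interval therefore reduces $\max|g|$ by at most half.

For $g$ of degree at most $k$ in each of two variables, this gives $\max_{Q_0}|g|\le4\max_Q|g|$. Applying the inequality once more, in $\beta$,
$$\tau|g(p_1)-g(p_0)|\le\tau\cdot\frac2R\cdot\frac{2k^2}s\cdot4\max_Q|g|=\frac{256k^3}{sR}\max_Q|g|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $Q$ with $|\xi|\le256k^3/(sR)$ and $\int g\,d\xi=\tau(g(p_1)-g(p_0))$ for all such $g$.

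Put $d\zeta=d\xi/\alpha$, so that $|\zeta|\le1024k^6/(s^2R)\le1$. Let $\zeta=\zeta^+-\zeta^-$ be its Jordan decomposition. A cell of type $z$ is a Poisson point process with intensity $\Lambda_z$, where
$$\Lambda_1=R\delta_{p_1}+\zeta^-,\qquad\Lambda_0=R\delta_{p_0}+\zeta^+.$$
For every $g$ as above,
$$\int\alpha g\,d(\Lambda_1-\Lambda_0)=0.\tag{2}$$

**Regularity.** Call the points from $R\delta_{p_z}$ light and the others heavy. Poisson tail bounds show that, with probability $1-O(2^{-k})$, there are $L\in(1\pm\eta/4)R$ light points and at most $k$ heavy points. The cell then has at most $2R$ points, and
$$|\alpha|\ge\tau L/R\ge8k,\qquad|\beta|\le b_zL/R+ks\le b_z+\eta.$$
At a light point $q\le1/L$, so $\beta/q\ge b_zL/R\ge b_z-\eta$. At a heavy point $q\le s/(8k^2)$, so $\beta\ge2q$. This proves part 1.

**Profiles.** By the marking theorem for Poisson processes, the $F_{ij}$ are independent Poisson variables with means
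$$\int e^{-\alpha-\beta}\frac{\alpha^i\beta^j}{i!\,j!}\,d\Lambda_z.$$
This proves part 2.

The TV distance between the seen profiles is at most the sum, over $i\ge1$ and $j\ge0$, of the absolute differences of these means. Expand the exponential. Every resulting monomial is divisible by $\alpha$, so those of total degree at most $k$ cancel by (2). Since $\alpha,\beta\le s\le1/4$, the rest contribute at most
$$(2R+1)\sum_{l>k}\frac{(4s)^l}{l!}\le\frac{2R+1}{k!}\le2^{-k}$$
for large $k$. ∎

## C. Proof of Theorem 3.3

### C.1 The MDP

There are $k$ stages, each with steps $t=0,\dots,T$, followed by one terminal step. Thus $H=k(T+1)+1$.

Every step has visible states $\mathsf{hub},\mathsf{dead},\mathsf{wait}_1,\dots,\mathsf{wait}_k$. The terminal cost is $0$ at the hub and $1$ elsewhere. The initial distribution puts mass $w_0=k^{-k}$ on the hub and $w_i=k^{i-k}(1-1/k)$ on $\mathsf{wait}_i$. These masses sum to one, and $w_{i-1}\ge w_i/k$.

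Steps $1,\dots,T$ of each stage hold the layers of $2k$ independent mazes in series. The state $\mathsf{wait}_i$ stays put until step $0$ of stage $i$, and then moves to a uniform start vertex of that stage's first maze. A run that passes any maze but the last moves to a uniform start vertex of the next. A run that fails moves to $\mathsf{dead}$, which is absorbing. Actions matter only inside mazes, and the expert plays the successive keys.

At step $t\ge1$ of a stage, apply Lemma 3.2 with levels
$$b_{z,t}=z+13t\eta\le2.$$
Give each on-track vertex a cell of type $1$ and every other vertex a cell of type $0$. Draw the cells independently, each conditioned on being regular. On arrival at a vertex, the observation is drawn from its cell's distribution $q$.

Name the points of each layer by a uniform injection into a fixed set of $2Rd$ names. Unused names lead to $\mathsf{dead}$. Each observation belongs to at most one cell, so the process is Markov in the observations. Also $S=2Rd+k+2=O(Nk^{24})$.

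It remains to define the transitions from the hub and from the last maze of each stage.

### C.2 The Expert's Marginals

Consider stage $i$, and write $w=w_i$ and $u=2w/d$. Assume inductively that the expert's hub mass at step $0$ is $w_{i-1}$.

Let $\beta_t$ be the measure $\beta$ on all cells at step $t$, and let $Z_t=(d/2)(1+26t\eta)$. We will make the expert's marginal on these cells equal to
$$\lambda_t=\frac{uZ_t}{|\beta_t|}\,\beta_t,\qquad\text{so that }|\lambda_t|=w(1+26t\eta).$$
By (1), $|\beta_t|\in Z_t\pm d\eta$, and hence $Z_t/|\beta_t|\in[1-2\eta,1+3\eta]$. On each cell of type $z$ it follows that
$$\lambda_t\ge u(b_{z,t}-5\eta)\,q,\qquad\lambda_t(\text{cell})\le u(b_{z,t}+8\eta).\tag{3}$$

Consider the expert's flow into a type-$z$ cell at step $t+1$ from sources other than the hub. It is proportional to $q$, and there are three cases.

- At $t=0$, its mass is $uz$.
- Within a maze, it is the mass of a single type-$z$ cell, since the key's permutations preserve types.
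- Between mazes, it is the average mass of the type-$1$ cells if $z=1$, and zero otherwise.

In every case its mass is at most $u(b_{z,t}+8\eta)=u(b_{z,t+1}-5\eta)$. By (3), $\lambda_{t+1}$ dominates this flow pointwise.

By (3) again, the on-track cells always hold mass at least $w$, so the total flow is at least $w$. The shortfall between $\lambda_{t+1}$ and the flow is therefore a nonnegative measure of mass at most
$$26T\eta w=\frac w{kT}\le\frac{w_{i-1}}T.$$

At each step $t=0,\dots,T-1$, let the hub release exactly $w_{i-1}/T$ of its expert mass. It fills the shortfall and sends the remainder to $\mathsf{dead}$. Dividing these amounts by the current hub mass $w_{i-1}(1-t/T)$ defines its transition probabilities. At step $T$ the hub is empty, and we let it lead to $\mathsf{dead}$.

Finally, a run that passes the last maze enters the hub with probability $w/\lambda_T(\text{on-track cells})\le1$, and otherwise moves to $\mathsf{dead}$. The new hub mass is exactly $w_i$, which completes the induction. In particular, $J(\pi^\star)=1-w_k=1/k$.

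At every step, the expert's masses on the hub, on each waiting state and on the whole maze layer are fixed numbers. So is the remaining mass on $\mathsf{dead}$. None of them depends on the random instance.

### C.3 Simulating the Observations

Treat the evaluation of $\hat\pi$ as episode $M$. Let $\mathcal E$ be the event that some episode starts in the hub, passes the last maze of a stage, or makes a $(k+1)$-st visit to a vertex. Outside $\mathcal E$ no episode visits the hub. It suffices to show that $\Pr(\mathcal E)$ is negligible.

For each maze layer, draw in advance a *table* of names. It contains $k$ independent draws from $q$ for every vertex, and $N$ independent draws from $\beta_t/|\beta_t|$ with no vertex labels.

The tables and the fixed masses generate all the snapshots. Until $\mathcal E$ occurs, they also generate the learner's observations: on the $j$-th visit to a vertex, show its $j$-th entry.

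**Claim.** Conditionally on all mazes and keys, the law of the tables is within negligible TV distance of one fixed law.

*Proof.* Remove the conditioning on regularity, at a cost of $O(dH2^{-k})$, and consider one layer. Draw the Poisson counts of Section 3.2. Listing a cell's points with multiplicities $I_\alpha$, in random order, gives a Poisson number of independent draws from $q$. Listing all points of the layer with multiplicities $I_\beta$ does the same for $\beta_t/|\beta_t|$.

For regular cells, these lists have mean lengths at least $8k$ and $d/4\ge8N$ respectively. Since $\Pr(\mathrm{Poi}(8j)<j)\le2^{-j}$, all lists are long enough to supply the table, except with negligible probability.

Names are uniformly random. The table can therefore be generated, by a fixed randomized rule, from the seen profile of every vertex and the *sum* of all unseen profiles. The rule outputs a failure symbol if a list is too short or the names run out.

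By Lemma 3.2, that sum is independent of the seen profiles. Its law does not depend on the mazes, because exactly half the cells have each type. The seen profiles are independent, and each is within $2^{-k}$ of the type-$0$ law. Given the mazes, layers are independent, so summing the errors over vertices and layers proves the claim. ∎

We may thus replace the tables by ones independent of the mazes, changing $\Pr(\mathcal E)$ negligibly. The learner, stopped at $\mathcal E$, is now a strategy that makes at most $M$ runs in each maze. If it stops during a run, complete that run arbitrarily.

By Lemma 3.1(1), we may next replace the $2k^2$ mazes by null mazes, one at a time, treating the others as internal randomness. With all mazes null:

- A $(k+1)$-st visit has negligible probability, by Lemma 3.1(2).
- Some episode passes a whole stage with probability at most $M(2/3)^{2k}\le M2^{-k}$, by Lemma 3.1(3).
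- Some episode starts in the hub with probability at most $Mk^{-k}$.

Hence $\Pr(\mathcal E)\le N\,\mathrm{poly}(k)\,2^{-k}\le1/N$ for large $N$. ∎

## D. Proof of Theorem 4.1

For a large constant $C$, set
$$\gamma=\frac{\epsilon^2}{14H},\quad n=\Big\lceil\frac{CS}{\gamma^3}\log\frac{SH}\delta\Big\rceil,\quad B=\Big\lceil\frac{CK\sqrt{S/\gamma}}{\gamma^2}\Big\rceil,\quad r=\Big\lceil C\log\frac{H|\Pi|}\delta\Big\rceil.$$
By Bernstein's inequality, with probability $1-\delta/2$, all $h$ and $x$ satisfy
$$|\hat\mu_h(x)-\mu_h^\star(x)|\le\tfrac\gamma4\max\{\mu_h^\star(x),\gamma/S\}.$$
On this event $\mu_h^\star/\hat\mu_h\in[1-\gamma,1+\gamma]$ on $G_h$, and $\mu_h^\star(G_h^c)\le2\gamma$.

**The potential.** For a subprobability measure $v$ on the support of $\mu_h^\star$, define
$$\chi_h(v)=\sum_x\frac{(v(x)-\mu_h^\star(x))^2}{\mu_h^\star(x)}=\sum_x\frac{v(x)^2}{\mu_h^\star(x)}-2|v|+1.$$
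Let $v_1=\rho$. For $\pi\in\Pi_h$, let $v^\pi=(v_hP^\pi)\mathbf 1_{G_{h+1}}$, and put $v_{h+1}=v^{\pi_h}$. The vector $\hat v$ in Algorithm 1 is unbiased for $v^\pi$.

Write $f=v_h-\mu_h^\star$, and let $P^\star$ be the expert's kernel. Cauchy–Schwarz gives
$$(fP^\star)(x')^2\le\mu_{h+1}^\star(x')\sum_x\frac{f(x)^2}{\mu_h^\star(x)}P^\star(x'|x).$$
Hence $\chi_{h+1}(v_hP^\star)\le\chi_h(v_h)$. Zeroing a coordinate $x'$ replaces its term by $\mu_{h+1}^\star(x')$, so
$$\chi_{h+1}(v^{\pi_h^\star})\le\chi_h(v_h)+2\gamma.\tag{4}$$

**Estimation.** Fix $\pi$. Abbreviate $v=v^\pi$, $\chi=\chi_{h+1}(v)$, $\hat\mu=\hat\mu_{h+1}$ and $W=\sum v^2/\hat\mu$. Since $\sum v^2/\mu_{h+1}^\star\le1+\chi$, the bias of $\hat\chi$ is at most $\gamma(1+\chi)$, and $W\le2(1+\chi)$.

The importance weights are at most $K$. The variance decomposition for a two-sample U-statistic gives
$$\operatorname{Var}\Big(\sum\frac{\hat v\hat v'}{\hat\mu}\Big)\le\frac{K^2}{B^2}\sum\frac{v^2}{\hat\mu^2}+\frac{2K}B\sum\frac{v^3}{\hat\mu^2}\le\frac{K^2SW}{\gamma B^2}+\frac{2K\sqrt{S/\gamma}\,W^{3/2}}B.$$
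The last step uses $\hat\mu\ge\gamma/S$, which also implies $v/\hat\mu\le\sqrt{WS/\gamma}$. In addition, $\operatorname{Var}|\hat v|\le K/B$.

Thus $\operatorname{Var}\hat\chi=O(\gamma^2(1+\chi)^2/C)$. By Chebyshev's inequality, $|\hat\chi-\chi|\le2\gamma(1+\chi)$ with probability at least $3/4$. Each step uses fresh episodes, so with probability $1-\delta/2$ the medians satisfy this bound for all $h$ and $\pi$.

**Conclusion.** Comparing $\pi_h$ with $\pi_h^\star$ and using (4),
$$1+\chi_{h+1}(v_{h+1})\le\frac{(1+2\gamma)^2}{1-2\gamma}\big(1+\chi_h(v_h)\big)\le e^{7\gamma}\big(1+\chi_h(v_h)\big).$$
Since $\chi_1(v_1)=0$, we obtain $\chi_H(v_H)\le e^{\epsilon^2/2}-1\le\epsilon^2$. By Cauchy–Schwarz, $\|v_H-\mu_H^\star\|_1\le\epsilon$.

The learner's true terminal law $\nu_H$ dominates $v_H$. Therefore
$$\mathrm{TV}(\nu_H,\mu_H^\star)=\sum_x(\mu_H^\star-\nu_H)^+\le\sum_x(\mu_H^\star-v_H)^+\le\epsilon.$$
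The algorithm uses $2rB(H-1)$ episodes. ∎

## E. Proof of Proposition 5.1

Split each of the first $\ell$ layers uniformly into two halves, with hidden labels $0$ and $1$. Let $\rho$ be uniform, and draw $\theta\in\{0,1\}^\ell$ uniformly. Action $\theta_h$ preserves the label, while the other action sets it to $0$. The next observation is uniform in the corresponding half. The terminal observation is the label itself, and label $0$ costs $1$.

The expert plays $\theta$ and has cost $1/2$. Its marginals are uniform in every instance, so they reveal nothing.

Generate each observation by applying a random bijection, fixed for its layer, to the pair consisting of its label and a uniform index in $[S/2]$. Over $N+1$ episodes, an index repeats within some layer with probability at most $\ell(N+1)^2/S\le1/8$. Without a repeat, nonterminal observations are uniformly random distinct names, independent of the labels.

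The terminal label is $0$ until the learner plays $\theta$ exactly. It does so with probability at most $(N+1)2^{-\ell}\le1/8$. Hence $\mathbb EJ(\hat\pi)\ge3/4$. ∎

## F. Proofs for Section 6

**Proof of Proposition 6.1.** Chan et al. (2014) show that
$$O\big(\max\{S^{2/3}\epsilon^{-4/3},\,S^{1/2}\epsilon^{-2}\}\big)$$
samples from each of two unknown distributions $p,p'$ on $S$ points suffice to distinguish $p=p'$ from $\|p-p'\|_1\ge\epsilon$, with probability $2/3$. Majority voting reduces the error to $\delta'$ at a cost factor of $O(\log(1/\delta'))$.

For part 1, play uniform actions. For each candidate sequence $\pi$, retain an episode with probability $\prod_h\pi_h(a_h|x_h)$. The overall retention probability is $K^{1-H}$, and retained episodes are distributed according to $\pi$. Test each candidate's terminal law against $\mu_H^\star$, and output any candidate that is accepted. A Chernoff bound on the number of retained episodes and a union bound over at most $|\Pi|^H$ candidates finish the proof.

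For part 2, let $\nu_h$ be the law induced by the policies already chosen. The expert supplies samples from $\nu_hP^\star$, and one-step rejection sampling supplies samples from each $\nu_hP^\pi$. Test at accuracy $\epsilon/H$. With probability $1-\delta$, at every step $\pi_h^\star$ is accepted, and any accepted choice satisfies
$$\|\nu_{h+1}-\mu_{h+1}^\star\|_1\le\epsilon/H+\|(\nu_h-\mu_h^\star)P^\star\|_1\le\epsilon/H+\|\nu_h-\mu_h^\star\|_1.$$
Summing over $h$ proves the claim. ∎

**Proof of Corollary 6.2.** Put $k$ independent copies of the MDP of Appendix C in series. At the end of a copy, the hub moves to an absorbing state $\mathsf{goal}$, and every other observation starts the next copy.

After the last copy, observations that have not reached the hub or $\mathsf{goal}$ move to the root of a deterministic binary tree with between $kN$ and $2kN$ leaves. One uniformly chosen leaf leads to $\mathsf{goal}$, and the expert plays the path to it. The terminal cost is $\mathbf 1\{x\ne\mathsf{goal}\}$.

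The expert is optimal. Before the tree, $V_h^\star\equiv0$. From then on, $V_h^\star(x)=\mathbf 1\{x\notin\{\mathsf{goal},y\}\}$ for some $y\in\mathcal X_h$. These functions, their negatives and zero form a class of size at most $2S+1$.

The expert enters copy $j$ with the fixed probability $k^{1-j}$. Everything outside one copy can therefore be simulated independently of that copy. By Appendix C.3 and a union bound, the learner visits no hub, except with negligible probability.

The expert enters the tree with probability $k^{-k}$, so no snapshot shows the tree, except with negligible probability. The learner must then guess the leaf, and its $N+1$ episodes find it with probability at most $(N+1)/(kN)$. ∎
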